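# The Exact Greedy Ratio for Message-Driven Recruitment, and Its Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

In message-driven recruitment, a platform sends one message per round to all active users of a social network and is rewarded for the discounted weight of the active population. The known guarantee for the greedy policy depends on an amplification parameter $\rho$, and on long horizons it is at most about $(1-\gamma)^2$ for discount factor $\gamma$, however small $\rho$ is. We determine the worst-case ratio of greedy exactly, for every horizon, discount factor and $\rho>0$. It is the value of a small linear program and lies between $1-e^{-\theta}$ and $\theta$, for an explicit parameter $\theta$. This improves the earlier guarantee for all parameters, and by a factor of at least $(1-1/e)/(1-\gamma)^2$ in the long-horizon limit. We then show that efficient planning can do little better. Under the Exponential Time Hypothesis, no polynomial-time policy guarantees the ratio $\theta$. For recruitment by a deadline, no polynomial-time policy beats $1-e^{-\theta}$ by a constant, so greedy is optimal.

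## 1. Introduction

Digital health platforms can grow by prompting their users to invite peers. Anonymous (2026) formalized this as *message-driven recruitment* (MDR). Each broadcast strengthens, for one round, the social ties that carry a matching label. Recruits go on to recruit others, so a message with a small immediate effect may be the best investment.

The simplest policy ignores this and maximizes the expected gain of the current round. The main theorem of Anonymous (2026, Theorem 5.1) says that this greedy policy obtains the fraction

$$\alpha_0=\frac{1}{\sum_{k=0}^{T-1}(\gamma(1+\rho))^k}\cdot\frac{1-\gamma}{1-\gamma^{T-1}}$$

of the optimum. Here $T$ is the horizon, and $\rho$ bounds the extra one-round recruitment created by a unit of active weight. Their Proposition 5.2 gives a matching example up to factors depending on $\gamma$. Those factors are large for a patient platform. Their results also leave open whether another efficient policy does much better when amplification is bounded.

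**Example: a patient platform.** Take $\gamma=0.95$, the value used in their experiments, with $\rho=0.02$ and a long horizon. Then $\alpha_0$ certifies less than $0.2\%$ of the optimum. Our bound certifies more than $46\%$.

**Our approach.** The earlier proof credits greedy only with its first round. We compare every round of greedy with every prefix of an optimal policy, and show that the resulting linear inequalities determine the worst case. For hardness, we build networks in which recruitment compounds only when the messages encode a satisfying assignment of a formula.

**Our contributions.**

- **Hardness:** Under the Exponential Time Hypothesis (ETH), greedy is an optimal polynomial-time policy for recruitment by a deadline. For the discounted objective it is optimal up to the factor $\min\{e/(e-1),1+\theta\}$. Both statements hold as the horizon grows with $\rho T$, and in the second case $(1-\gamma)T$, tending to any fixed positive rationals (Section 4).
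- **Parameterized guarantees:** We give the exact worst-case ratio of greedy for all parameters, and a closed-form lower bound that always exceeds $\alpha_0$ (Section 5).

## 2. Related work

**Influence and recruitment on networks.** The MDR model, the greedy policy and the parameter $\rho$ are due to Anonymous (2026). We know of no later improvement of their guarantee. Their strong inapproximability result uses instances with unbounded amplification. Our tight examples reuse the doubling tree from their Proposition 5.2. Seed selection (Kempe et al., 2003) and the allocation of referral resources (Pan et al., 2026) have different action spaces.

**Greedy policies beyond submodularity.** We use the gap-contraction argument of Nemhauser et al. (1978), which Golovin & Krause (2011) extended to adaptive policies. Ratios of the form $1-e^{-\theta}$ are familiar from weakly submodular maximization (Das & Kempe, 2011), where Harshaw et al. (2019) proved a matching value-oracle lower bound.

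The closest formula is that of Zhang et al. (2016, Theorem 2), for deterministic string functions with bounded elemental curvature. With curvature $1+\rho$, it coincides with the deadline case of our bound. Their theorem does not apply here, because a message with zero gain can acquire positive gain, which makes the curvature infinite for arbitrarily small $\rho$.

Rubinstein & Zhao (2022) combine the greedy inequalities for several budgets and construct matching submodular instances. Our linear program and its tight instances carry that idea over to compounding recruitment.

**Hardness of coverage.** Our reduction builds on the partition systems of Feige (1998) and on birthday repetition (Aaronson et al., 2014). Cohen-Addad et al. (2019) and Manurangsi (2020) combine such ideas for parameterized maximum coverage. Lemma A.2 is an agreement argument in the style of Manurangsi (2017) and Dinur & Manurangsi (2018). The new ingredient is a network on which consistent messages create growth, while inconsistent messages lead mostly to nodes that are already active.

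## 3. Model

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The total weight of a node set $\mathbf X$ is $w(\mathbf X)$.

### 3.1. The MDR model

An instance has a directed graph $(\mathbf V,\mathbf E)$, node weights $w_v\ge0$, a message set $\mathbf L$ and a seed set $\mathbf S^{(1)}$. Each edge has a baseline probability and a set of labels from $\mathbf L$.

In round $t$, a policy sees the active set $\mathbf S^{(t)}$ and sends $\ell\in\mathbf L\cup\{\emptyset\}$. The edges labeled $\ell$ receive an additive or multiplicative boost for that round. Write $p_{u,v}(\ell)$ for the resulting edge probabilities. From the active set $\mathbf S$, each $v\notin\mathbf S$ joins permanently and independently with probability

$$q_v(\mathbf S,\ell)=1-\prod_{u\in\mathbf S}(1-p_{u,v}(\ell)).$$

The expected gain of a message, and the best such gain, are

$$f_\ell(\mathbf S)=\sum_{v\notin\mathbf S}q_v(\mathbf S,\ell)w_v,\qquad g(\mathbf S)=\max_\ell f_\ell(\mathbf S).$$

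A *switch instance* is one whose edges have probability $1$ when boosted and $0$ otherwise.

**Objective.** Let $O_t(\pi)=\mathbb E_\pi[w(\mathbf S^{(t+1)}\setminus\mathbf S^{(1)})]$ be the expected weight recruited in the first $t$ rounds. Put $h=T-1\ge1$. The normalized objective of Anonymous (2026) is

$$\widetilde R_T(\pi)=\sum_{t=1}^h\gamma^tO_t(\pi).$$

More generally, for a probability distribution $\mu$ on $[h]$, let $J_\mu(\pi)=\sum_t\mu_tO_t(\pi)$. The *discounted* objective has $\mu_t\propto\gamma^t$ and gives the same ratios as $\widetilde R_T$. The *deadline* objective has $\mu_h=1$.

**Definition 3.1 (Amplification).** An instance has amplification at most $\rho>0$ if

$$f_\ell(\mathbf S\cup\{v\})-f_\ell(\mathbf S)\le\rho w_v\qquad\text{for all }\ell,\ \mathbf S\text{ and }v\notin\mathbf S.$$

For positive weights this is the original definition. The original omits nodes of weight zero, but its Lemma B.3 applies the inequality to every node, so we include them.

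Our bounds use the quantities

$$C_t=\sum_{i=0}^{t-1}(1+\rho)^i,\qquad \bar t=\sum_t\mu_t t,\qquad \bar C=\sum_t\mu_tC_t,\qquad \theta=\frac{\bar t}{\bar C}\in(0,1].$$

Thus $\theta$ is the value of steady recruitment relative to fully compounding recruitment with the same initial rate.

## 4. Hardness

A polynomial-time policy is a deterministic algorithm that computes each message from the instance and the history, in time polynomial in the instance size and $h$. We use ETH in the following form: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001).

**Theorem 4.1 (Compounding versus random coverage).** *Fix a rational $\tau>0$ and $\varepsilon\in(0,1)$. A 3-CNF formula with $n$ clauses can be mapped in time $2^{o(n)}$ to a switch instance with $h=2^{o(n)}$ rounds, where $h\to\infty$ with $n$. The instance has amplification at most $\rho=\tau/h$ and non-seed weight at most $1$. For all large $n$:*

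1. *If the formula is satisfiable, some message sequence has $O_t\ge C_t/C_h-\varepsilon$ for all $t\in[h]$.*
2. *Otherwise, every message sequence has $O_t\le1-e^{-t/C_h}+\varepsilon$ for all $t\in[h]$.*

*Proof sketch (see Sections A.2 and A.3).* Messages are partial assignments, and nodes are tuples of hash functions. Consistent messages evaluate the hash functions at the same points. They therefore reach disjoint sets of nodes, and earlier recruits keep producing new ones. Inconsistent messages evaluate them at different points. They then behave like independent random sets of weight about $1/C_h$, and referrals add almost nothing.

This yields two inapproximability results. Each holds under either boosting rule.

**(A) Recruitment by a deadline.**

**Theorem 4.2 (Greedy is optimal).** *Assume ETH. Fix a rational $\tau>0$ and $\varepsilon>0$, and let $\theta_\tau=\tau/(e^\tau-1)$. For the deadline objective, no polynomial-time policy attains the ratio $1-e^{-\theta_\tau}+\varepsilon$ on all instances with amplification at most $\tau/h$.*

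On these instances $h/C_h\ge\theta_\tau$, so greedy attains $1-e^{-\theta_\tau}$ by Theorem 5.1 below.

**(B) Discounted recruitment.**

**Theorem 4.3 (Greedy is nearly optimal).** *Assume ETH and fix rationals $\tau,\lambda>0$. For the discounted objective, no polynomial-time policy attains the ratio $\theta$ on all instances with $\gamma=h/(h+\lambda)$ and amplification at most $\rho=\tau/h$.*

Greedy attains $1-e^{-\theta}$. The remaining gap is at most $\theta/(1-e^{-\theta})\le\min\{e/(e-1),1+\theta\}$, which tends to $1$ as amplification grows.

## 5. The exact approximation ratio of the greedy policy

**Greedy policy.** In round $t$, the policy $\pi_{\rm greedy}$ sends a message attaining $g(\mathbf S^{(t)})$. It does not need to know $\rho$ or $\mu$.

**A linear program.** Let $\alpha^*(\mu,\rho)$ be the value of

$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_t\mu_tx_t\\ \text{subject to}\quad&0=x_0\le x_1\le\dots\le x_h,\qquad\textstyle\sum_k\mu_ky_k=1,\\ &y_k\le x_{j-1}+C_k(x_j-x_{j-1})\qquad(j,k\in[h]).\end{aligned}\tag{1}$$

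**Theorem 5.1 (Guarantee for $\pi_{\rm greedy}$).** *For every $\mu$ and every instance with amplification at most $\rho$,*

$$J_\mu(\pi_{\rm greedy})\ge\alpha^*(\mu,\rho)\cdot\max_\pi J_\mu(\pi).$$

*Moreover,*

$$\alpha^*(\mu,\rho)\ \ge\ \alpha_1:=1-\left(1-1/\bar C\right)^{\bar t}\ \ge\ 1-e^{-\theta}.$$

**Interpreting $\alpha_1$.** For the discounted objective, $\sum_{t>i}\mu_t\le\gamma^i$. Hence

$$\bar C=\sum_{i=0}^{h-1}(1+\rho)^i\sum_{t>i}\mu_t<\sum_{i=0}^{T-1}(\gamma(1+\rho))^i.$$

We also have $\alpha_1\ge1/\bar C$ because $\bar t\ge1$, and $\alpha_1\ge(1-1/e)\theta$ because $\theta\le1$. Therefore

$$\frac{\alpha_1}{\alpha_0}>\frac{1-\gamma^{T-1}}{1-\gamma}\cdot\max\{1,(1-1/e)\bar t\}\ge1.$$

As $T\to\infty$ we have $\bar t\to1/(1-\gamma)$, so the limiting improvement is at least $(1-1/e)/(1-\gamma)^2$. If $\gamma(1+\rho)<1$, then

$$\alpha_0\to(1-\gamma)\bigl(1-\gamma(1+\rho)\bigr),\qquad \alpha_1\to1-\bigl(\gamma(1+\rho)\bigr)^{1/(1-\gamma)}.\tag{2}$$

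*Proof sketch (see Section B.1).* For any set $\mathbf X$ containing the seeds, no policy recruits more than $C_kg(\mathbf X)$ expected weight outside $\mathbf X$ in $k$ rounds. Taking $\mathbf X$ to be a state of greedy gives the constraints of (1). For the closed form, we replace $C_t$ by a less spread sequence on which every horizon has the same ratio, and apply concavity.

The next result shows that the linear program loses nothing.

**Proposition 5.2 (Matching instances).** *For every $\mu$, $\rho>0$ and $\varepsilon>0$, and either boosting rule, there is an instance with amplification at most $\rho$ and positive optimum on which*

$$J_\mu(\pi_{\rm greedy})\le(\alpha^*(\mu,\rho)+\varepsilon)\max_\pi J_\mu(\pi)$$

*under every tie-breaking rule. Furthermore, $\alpha^*\le\theta$, and $\alpha^*=\alpha_1$ for the deadline objective.*

*Proof sketch (see Section B.2).* We realize an optimal solution of (1) by a forest of compounding trees. Decoy messages recruit whole trees at once. They attract greedy, but their recruits have nobody left to recruit.

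## 6. Numerical comparison

The table evaluates (2) and the limit of $\theta$ at $\gamma=0.95$. It involves no simulation. The true worst-case ratio of greedy lies between the last two columns.

| $\rho$ | Earlier guarantee $\alpha_0$ | New guarantee $\alpha_1$ | Upper bound $\theta$ |
|---|---|---|---|
| 0.01 | 0.002025 | 0.562 | 0.81 |
| 0.02 | 0.001550 | 0.467 | 0.62 |
| 0.04 | 0.000600 | 0.214 | 0.24 |
| 0.05 | 0.000125 | 0.0488 | 0.05 |

## 7. Conclusion and discussion

The worst-case ratio of greedy is now determined for all parameters. In the regime of Section 4, efficient planning can improve it by at most a small factor, and for a deadline it cannot improve it at all.

Three questions remain. First, for the discounted objective we place the polynomial-time threshold between $\alpha^*$ and $\theta$ but do not locate it. Second, our hardness results let $\rho$ and $1-\gamma$ scale as $1/h$, and make no claim when both are fixed. Third, our hard instances use node weights, and unit weights may allow better ratios.

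## A. Deferred hardness proofs

### A.1. Switch instances

Additive boosting allows switch instances directly. For multiplicative boosting we use a tiny positive baseline, as Anonymous (2026) does.

**Lemma A.1.** *Consider a switch instance with positive weights. Suppose that for each $v$ and $\ell$, the out-neighbors of $v$ along edges labeled $\ell$ weigh at most $\rho_0w_v$ in total, where $\rho_0<\rho$. Change every baseline to a probability $\delta\le(\rho-\rho_0)\min_vw_v/w(\mathbf V)$, keeping the boosted probabilities at $1$. Then the amplification is at most $\rho$. Under any policy, the probability that some unboosted attempt succeeds within $h$ rounds is at most $h|\mathbf E|\delta$.*

*Proof.* Activating $v$ removes its own term from $f_\ell$ and raises each other $q_u$ by at most $p_{v,u}(\ell)$. So $f_\ell$ rises by at most $\rho_0w_v+\delta w(\mathbf V)\le\rho w_v$. The second claim is a union bound. ∎

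### A.2. Provers, answers and keys

We use the following form of the PCP theorem (Dinur, 2007). There are a constant $\eta>0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to 3-CNF formulas with $m\le n\,\mathrm{polylog}\,n$ clauses. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least $\eta m$ output clauses.

By repeating the output formula, assume $m\ge n$. Fix a constant $D\ge2$ and put $b=\lfloor m^{1/(D+2)}\rfloor$. Duplicate fewer than $b$ clauses so that $b$ divides $m$, and halve $\eta$ to compensate. Split the clauses into $k=m/b\ge b^{D+1}$ blocks of size $b$.

A *prover* is a choice of one clause from each block. Number the provers $1,\dots,N$, where $N=b^k=2^{o(n)}$. An *answer* of a prover is an assignment to the variables of its clauses that satisfies those clauses. If some prover has no answer, the formula is unsatisfiable and we output an edgeless instance. Assume from now on that every prover has an answer.

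Let $R$ be a tuple of provers and $a$ an answer of one of them. The *key* $\kappa_R(a)$ is the restriction of $a$ to the variables shared by all provers in $R$. We list these variables in a fixed order and pad the key to $3k$ bits.

Suppose each prover $s$ is given a set $\Lambda_s$ of its answers. Two distinct positions of $R$, holding provers $s$ and $s'$, *collide* if $\kappa_R(a)=\kappa_R(a')$ for some $a\in\Lambda_s$ and $a'\in\Lambda_{s'}$.

**Lemma A.2.** *Suppose the formula is unsatisfiable and $\sum_s|\Lambda_s|\le N$. For $2\le d\le D+1$, a uniformly random $R\in[N]^d$ contains a collision with probability $o(1)$ as $n\to\infty$, uniformly over the sets $\Lambda_s$.*

*Proof.* By symmetry and a union bound, it suffices to treat the first two positions. First suppose that each prover $s$ is given exactly one answer $a_s$.

Call a block a *conflict* for $s,s'$ if one of its clauses contains a variable on which $a_s$ and $a_{s'}$ are both defined and differ. Put $r=\lceil b\ln(4/\eta)\rceil$. Call $s,s'$ *close* if they have fewer than $\eta k/(4r)$ conflicts.

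*Close pairs are rare.* Draw provers $s_1,\dots,s_r,s$ independently and uniformly. A given clause is missed by all of $s_1,\dots,s_r$ with probability $(1-1/b)^r\le\eta/4$. The blocks are independent. By Hoeffding's inequality, at most $\eta m/2$ clauses are missed, except with probability $e^{-\eta^2k/8}$.

Define a global assignment by giving each variable its value in the first of $a_{s_1},\dots,a_{s_r}$ that defines it, or $0$ if none does. Outside the exceptional event, this assignment violates at least $\eta m/2$ clauses that are not missed. By Hoeffding's inequality again, $s$ holds at least $\eta k/4$ of them, except with probability $e^{-\eta^2k/8}$.

The answer $a_s$ satisfies each such clause, so it differs from some $a_{s_i}$ on a variable of that clause. By pigeonhole, $s$ is not close to some $s_i$. Jensen's inequality now gives

$$\Pr[s,s_1\text{ close}]^r\le\Pr[s\text{ is close to all of }s_1,\dots,s_r]\le2e^{-\eta^2k/8}.$$

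*Other pairs rarely collide.* Fix the first two provers of $R$, and suppose they are not close. In each conflict block, select a clause witnessing the conflict. If all the remaining provers of $R$ hold that clause, the two keys differ. This happens with probability at least $b^{-(D-1)}$, independently across blocks. The collision probability is therefore at most

$$\delta_1=\bigl(2e^{-\eta^2k/8}\bigr)^{1/r}+\exp\left(-\frac{\eta k}{4rb^{D-1}}\right).$$

Since $r=O(b)$ and $k\ge b^{D+1}$, we have $\delta_1=o(1)$.

*General sets.* At most a $\delta_1^{1/3}$ fraction of the provers have $|\Lambda_s|>\delta_1^{-1/3}$. Choose each $a_s$ independently and uniformly from $\Lambda_s$, or arbitrarily if $\Lambda_s$ is empty. A collision between provers with smaller sets survives this choice with probability at least $\delta_1^{2/3}$. The collision probability is thus at most $2\delta_1^{1/3}+\delta_1/\delta_1^{2/3}=o(1)$. ∎

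### A.3. Proof of Theorem 4.1

**Parameters.** Choose integer constants $D,M,K,B\ge2$, with $D$ and $M$ powers of two, such that

$$D\ge4/\varepsilon,\qquad M\ge4\tau De^\tau/\varepsilon,\qquad K\ge4De^\tau/\varepsilon,\qquad B\ge2M\tau/\varepsilon.$$

Take the provers of Section A.2, and set

$$h=N,\qquad\xi=\frac{\tau}{N+2M\tau},\qquad\rho_0=\frac{\xi}{1-M\xi}=\frac{\tau}{N+M\tau}<\rho.$$

Define

$$C'_t=\sum_{i=0}^{t-1}(1-\xi)^{-i},\qquad\nu(s)=\frac{(1-\xi)^{-(N-s)}}{C'_N}.$$

Then $\nu$ is a distribution on $[N]$. Since $(1-\xi)^{-1}\le1+\rho$ and $C'_N\ge N$, we have $\nu(s)\le e^\tau/N$. Since $N\xi\to\tau$, we have $C'_t/C_t\to1$ uniformly over $t\in[N]$.

Let $\mathcal H_D$ and $\mathcal H_M$ be $K$-wise independent uniform hash families from $\{0,1\}^{3k}$ to $[D]$ and $[M]$. Polynomials of degree less than $K$ over $\mathbb F_{2^{3k}}$, with truncated outputs, give such families with $2^{3kK}$ members.

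**Nodes.** Draw $\omega=(Q,F,z_1,\dots,z_N)$ with independent components as follows.

- The tuple $Q=(s_1,\dots,s_D)$ consists of $D$ independent samples from $\nu$.
- The function $F$ is uniform in $\mathcal H_D$.
- Each $z_u$ is blank with probability $1-M\xi$, and is otherwise uniform in $\mathcal H_M$.

Let $U$ be the set of indices $u$ for which $z_u$ is not blank. Every outcome with $|U|\le B$ becomes a node, weighted by its probability. Add one seed of weight $1/\rho_0$. All probabilities below refer to the full distribution, without the restriction on $|U|$.

For an answer $a$ of a prover in the tuple $(Q,u)$, say that $z_u$ *flags* $a$ if $z_u$ is not blank and $z_u(\kappa_{(Q,u)}(a))=1$. Given $Q$, this has probability $\xi$.

**Edges.** The messages are the pairs $(s,a)$ with $a$ an answer of prover $s$. The message $(s,a)$ labels two kinds of edges.

- *Direct edges* go from the seed to each node $\omega$ such that, for some $i\in[D]$,
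$$s_i=s,\qquad F(\kappa_Q(a))=i,\qquad\text{and no }z_u\text{ with }u>s\text{ flags }a.\tag{3}$$
- *Referral edges* go from a node with $z_s$ blank to each node obtained by filling $z_s$ with a function that flags $a$.

Under one message, the out-neighbors of a non-seed node weigh at most $\xi/(1-M\xi)=\rho_0$ times its own weight. The out-neighbors of the seed weigh at most $1$. By Lemma A.1, the amplification is at most $\rho$.

There are at most $N2^{3k}$ messages and at most $1+N^D2^{3kK}(1+N2^{3kK})^B$ nodes. The weights are rationals of bit length polynomial in $N$. The construction therefore takes time $N^{O(1)}=2^{o(n)}$.

**Satisfiable case.** In round $s$, send $(s,a_s)$, where $a_s$ is the restriction of a fixed satisfying assignment. In any tuple, all provers then have the same key.

Define the *root* of $\omega$ to be $s_i$, where $i$ is the value of $F$ on the common key of $Q$. Call $u$ *flagged* if $z_u$ flags $a_u$. This is equivalent to flagging the answer of any member of $Q$. The root has distribution $\nu$. Each index is flagged with probability $\xi$, independently of the other indices and of the root.

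Consider a node with root $s\le t$ and no flagged index above $t$. Let $u_1<\dots<u_j$ be its flagged indices above $s$. Blanking these coordinates gives a node that satisfies (3), and is therefore active after round $s$. Referral edges then restore the coordinates in rounds $u_1,\dots,u_j$. All intermediate outcomes have $|U|\le B$, so the original node is active after round $t$.

By Markov's inequality, $\Pr[|U|>B]\le M\tau/B\le\varepsilon/2$. Hence, for large $n$,

$$O_t\ge\sum_{s\le t}\nu(s)(1-\xi)^{N-t}-\frac\varepsilon2=\frac{C'_t}{C'_N}-\frac\varepsilon2\ge\frac{C_t}{C_N}-\varepsilon.$$

**Unsatisfiable case.** Fix the first $t\le N$ messages. Let $\Lambda_s$ be the set of answers sent for prover $s$, and let $n_s=|\Lambda_s|$, so that $\sum_sn_s\le t$. Define the following events.

- $\mathcal E_i$, for $i\in[D]$: condition (3) holds at position $i$ for $s=s_i$ and some $a\in\Lambda_{s_i}$.
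- $\mathcal B_1$: there is a collision in $Q$, or in $(Q,u)$ for some $u\in U$.
- $\mathcal B_2$: $\sum_in_{s_i}>K$.
- $\mathcal B_3$: for some $u$ and $i$, the function $z_u$ flags both an answer in $\Lambda_u$ and an answer in $\Lambda_{s_i}$, and these answers have different keys in $(Q,u)$.

*Step 1: the bad events are rare.* The density of $Q$ relative to the uniform distribution is at most $e^{\tau D}$. Each $u$ lies in $U$ with probability at most $M\tau/N$, independently of $Q$. Summing over $u$ and applying Lemma A.2 gives

$$\Pr[\mathcal B_1]\le(1+M\tau)e^{\tau D}\cdot o(1)=o(1).$$

Next, $\mathbb E\sum_in_{s_i}\le De^\tau$, so $\Pr[\mathcal B_2]\le\varepsilon/4$. Finally, $z_u$ flags two given answers with different keys with probability $\xi/M$. Therefore

$$\Pr[\mathcal B_3]\le De^\tau\cdot\sum_un_u\frac{\xi}{M}\le\frac{\tau De^\tau}{M}\le\frac\varepsilon4.$$

*Step 2: referrals add little.* We claim that every active non-seed node $\omega$ lies in $\mathcal B_1\cup\mathcal B_3\cup\bigcup_i\mathcal E_i$.

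The node is reached by one direct edge followed by referral edges, all labeled by messages that were sent. Suppose the direct edge has label $(s_i,a)$ and satisfies (3) at position $i$. Referrals preserve $Q$, $F$ and every non-blank coordinate.

If $\omega\notin\mathcal E_i$, then some coordinate $z_u$ of $\omega$ with $u>s_i$ flags $a$. That coordinate did not flag $a$ at the start of the path, so a referral filled it. It therefore also flags some $a'\in\Lambda_u$. If $a$ and $a'$ have equal keys in $(Q,u)$, then $\mathcal B_1$ holds. Otherwise $\mathcal B_3$ holds.

*Step 3: direct edges behave like random coverage.* The pair $(Q,U)$ determines $\mathcal B_1$ and $\mathcal B_2$. Condition on a value of this pair for which neither holds. The events $\mathcal E_1,\dots,\mathcal E_D$ together evaluate each of $F$ and $z_u$ $(u\in U)$ on at most $K$ keys, and different events use disjoint sets of keys. So these events are conditionally independent. By a union bound over $\Lambda_{s_i}$,

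$$\Pr[\mathcal E_i\mid Q,U]\le Y(s_i,U),\qquad\text{where }Y(s,U)=\frac{n_s}{D}\left(1-\frac1M\right)^{|\{u\in U:\,u>s\}|}.$$

For $s\sim\nu$ independent of $U$, the definition of $\nu$ gives

$$\mathbb E\,Y(s,U)=\sum_s\nu(s)\frac{n_s}{D}(1-\xi)^{N-s}\le\frac{t}{DC'_N}\le\frac1D.$$

The $s_i$ are i.i.d. and independent of $U$. By Jensen's inequality,

$$\mathbb E\prod_{i=1}^D(1-Y(s_i,U))_+=\mathbb E_U\Bigl[\bigl(\mathbb E_s(1-Y(s,U))_+\bigr)^D\Bigr]\ge\left(1-\frac{t}{DC'_N}\right)^D\ge e^{-t/C'_N}-\frac1D.$$

The last step uses $e^{-x}-(1-x/D)^D\le D(e^{-x/D}-1+x/D)\le1/D$ for $x\in[0,1]$. The product on the left is at most $1$. Discarding the outcomes in $\mathcal B_1\cup\mathcal B_2$ therefore gives

$$\Pr\Bigl[\bigcup_i\mathcal E_i\Bigr]\le1-e^{-t/C'_N}+\frac1D+\Pr[\mathcal B_1]+\Pr[\mathcal B_2].$$

The three steps together yield $O_t\le1-e^{-t/C'_N}+3\varepsilon/4+o(1)$. For large $n$, this is at most $1-e^{-t/C_N}+\varepsilon$. ∎

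### A.4. Proofs of Theorems 4.2 and 4.3

Apply Theorem 4.1 with a small constant error $\varepsilon'$. The instance is deterministic, so we can run a polynomial-time policy on it and compute its value in time $2^{o(n)}$. To contradict ETH, it suffices to show that this value separates the two cases by a constant.

**Deadline.** Here $h/C_h\to\theta_\tau$. A policy with the ratio in Theorem 4.2 earns at least $(1-e^{-\theta_\tau}+\varepsilon)(1-\varepsilon')$ in the satisfiable case. In the other case it earns at most $1-e^{-\theta_\tau}+\varepsilon'+o(1)$. For small $\varepsilon'$, these values are separated.

**Discounting.** Put $x=\bar t/C_h$. Since $\gamma^h\ge e^{-\lambda}$, we have $\bar t\ge e^{-\lambda}h/2$. Also $C_h\le he^\tau$, so $x\ge e^{-\lambda-\tau}/2$.

A policy with ratio $\theta$ earns at least $\theta(\bar C/C_h-\varepsilon')\ge x-\varepsilon'$ in the satisfiable case. In the other case it earns at most $1-e^{-x}+\varepsilon'$, by Jensen's inequality. The difference $x-(1-e^{-x})$ is at least a positive constant depending only on $\lambda$ and $\tau$. A small $\varepsilon'$ again separates the cases.

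**Multiplicative boosting.** Use Lemma A.1 with a baseline $\delta>0$ of polynomial bit length such that $h|\mathbf E|\delta\le\varepsilon'$, and boost by the factor $1/\delta$. Run the policy along the trajectory on which no unboosted attempt succeeds. This produces a message sequence for the switch instance whose value is within $\varepsilon'$ of the policy's expected value. Both separations persist for small $\varepsilon'$. ∎

## B. Greedy proofs

### B.1. Proof of Theorem 5.1

We first prove two lemmas.

**Lemma B.1.** *For every fixed set $\mathbf X\supseteq\mathbf S^{(1)}$, every policy $\pi$ and every $k\in[h]$,*

$$O_k(\pi)\le w(\mathbf X\setminus\mathbf S^{(1)})+C_k\,g(\mathbf X).$$

*Proof.* Suppose $\pi$ sends $\ell$ in state $\mathbf S$. Since $q_v$ is nondecreasing in the active set, the expected weight recruited outside $\mathbf X$ in this round is

$$\sum_{v\notin\mathbf S\cup\mathbf X}q_v(\mathbf S,\ell)w_v\le f_\ell(\mathbf S\cup\mathbf X)\le g(\mathbf X)+\rho\,w(\mathbf S\setminus\mathbf X).$$

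The second inequality adds the nodes of $\mathbf S\setminus\mathbf X$ to $\mathbf X$ one at a time, using Definition 3.1.

Let $Z_t=\mathbb E_\pi[w(\mathbf S^{(t+1)}\setminus\mathbf X)]$. Then $Z_0=0$ and $Z_t\le(1+\rho)Z_{t-1}+g(\mathbf X)$, so $Z_k\le C_kg(\mathbf X)$. The weight recruited inside $\mathbf X$ is at most $w(\mathbf X\setminus\mathbf S^{(1)})$. ∎

For a sequence $0=x_0\le\dots\le x_h$, define

$$\Phi(c)=\min_{j\in[h]}\{x_{j-1}+c(x_j-x_{j-1})\}.$$

This function is concave and nondecreasing, and $\Phi(0)=0$. The last line of (1) says that $y_k\le\Phi(C_k)$.

**Lemma B.2.** $\sum_t\mu_tx_t\ge\alpha_1\sum_t\mu_t\Phi(C_t)$.

*Proof.* For $c\ge1$, the definition of $\Phi$ gives $\Phi(c)-x_j\le(1-1/c)(\Phi(c)-x_{j-1})$. Iterating,

$$x_t\ge\bigl(1-(1-1/c)^t\bigr)\Phi(c).\tag{4}$$

If $\bar C=1$, then $\mu_1=1$, and (4) with $c=t=1$ proves the claim. Otherwise write $1-\alpha_1=e^{-2a}$ with $a>0$. For real $t>0$, define

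$$c(t)=\frac{1}{1-e^{-2a/t}}.$$

Then $(1-1/c(t))^t=1-\alpha_1$, so (4) gives $x_t\ge\alpha_1\Phi(c(t))$. It remains to prove

$$\sum_t\mu_t\Phi(C_t)\le\sum_t\mu_t\Phi(c(t)).\tag{5}$$

*Comparing the means.* The derivative

$$c'(t)=\frac1{2a}\left(\frac{a/t}{\sinh(a/t)}\right)^2$$

is positive and increasing, so $c$ is increasing and convex. The definition of $\alpha_1$ gives $c(\bar t)=\bar C$. By Jensen's inequality, $\sum_t\mu_tc(t)\ge\bar C$.

*A single crossing.* The ratio $C_t/t$ is nondecreasing. Apply the AM–GM inequality to $t$ copies of $1-1/C_t$ and one copy of $1$. This gives

$$\left(1-\frac1{C_t}\right)^t\le\left(1-\frac{t}{(t+1)C_t}\right)^{t+1}\le\left(1-\frac1{C_{t+1}}\right)^{t+1}.$$

Now $C_t\le c(t)$ holds exactly when $(1-1/C_t)^t\le1-\alpha_1$, and it holds at $t=1$. So there is $t_0\in[h]$ with $C_t\le c(t)$ for $t\le t_0$ and $C_t>c(t)$ for $t_0<t\le h$.

Let $\sigma_t\ge0$ be the right derivative of $\Phi$ at $c(t)$. It is nonincreasing in $t$. Concavity and the sign pattern above give, for every $t\in[h]$,

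$$\Phi(C_t)-\Phi(c(t))\le\sigma_t(C_t-c(t))\le\sigma_{t_0}(C_t-c(t)).$$

The $\mu$-average of the right side is at most zero, which proves (5). ∎

*Proof of Theorem 5.1.* Put $x_0=0$ and $x_t=O_t(\pi_{\rm greedy})$. Let $y_k=O_k(\pi)$ for an optimal policy $\pi$. The random state $\mathbf X$ of greedy at the start of round $j$ satisfies

$$\mathbb E\,w(\mathbf X\setminus\mathbf S^{(1)})=x_{j-1},\qquad\mathbb E\,g(\mathbf X)=x_j-x_{j-1}.$$

Apply Lemma B.1 to each value of $\mathbf X$ and average. This gives $y_k\le x_{j-1}+C_k(x_j-x_{j-1})$ for all $j$ and $k$.

If the optimum is zero, the guarantee is trivial. Otherwise, dividing $(x,y)$ by the optimum gives a feasible solution of (1), which proves the first claim. Lemma B.2 gives $\alpha^*\ge\alpha_1$. Finally, $1-1/\bar C\le e^{-1/\bar C}$ gives $\alpha_1\ge1-e^{-\theta}$. ∎

**Other dynamics.** The proof applies to any activation rule $q_v$ that is nondecreasing in the active set. The proof of Anonymous (2026) does not need this monotonicity. Without it, Lemma B.1 still holds for $\mathbf X=\mathbf S^{(1)}$. This gives the ratio $1/\bar C$, which still exceeds $\alpha_0$.

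### B.2. Proof of Proposition 5.2

**Bounds on the program.** The choice $x_t=t/\bar C$ and $y_k=C_k/\bar C$ is feasible, so $\alpha^*\le\theta$. For a deadline, take $x_t=1-(1-1/C_h)^t$, $y_h=1$ and all other $y_k=0$. This is feasible with value $\alpha_1$, so $\alpha^*=\alpha_1$.

**Decomposing a solution.** Take an optimal solution $(x,y)$ of (1), and raise each $y_k$ to $\Phi(C_k)$. The inequalities still hold, and now $\sum_k\mu_ky_k\ge1$. Put $y_0=C_0=0$. The slopes

$$e_k=\frac{y_k-y_{k-1}}{C_k-C_{k-1}}$$

are nonnegative and nonincreasing, because $\Phi$ is nondecreasing and concave. Set $e_{h+1}=0$ and $d_k=e_k-e_{k+1}\ge0$. Summation by parts gives

$$y_t=\sum_{k=1}^hd_kC_{\min\{t,k\}}.\tag{6}$$

Split $[0,y_h]$ into consecutive closed intervals $I_1,\dots,I_h$ of lengths $d_1C_1,\dots,d_hC_h$. Let $b_k$ be the right endpoint of $I_k$. For $u\in I_k$, define

$$\psi(u)=\frac{b_k-u}{C_k}+\sum_{i>k}d_i=\frac{y_k-u}{C_k}.$$

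The second equality follows from (6), and the definitions agree at shared endpoints. The function $\psi$ is nonincreasing, and $0\le\psi(u)\le y_h-u$.

Let $\hat x_0=0$ and $\hat x_j=\hat x_{j-1}+\psi(\hat x_{j-1})$. We claim that $\hat x_j\le x_j$. If $\hat x_{j-1}\in I_k$, then induction and the constraints of (1) give

$$\hat x_j=\left(1-\frac1{C_k}\right)\hat x_{j-1}+\frac{y_k}{C_k}\le\left(1-\frac1{C_k}\right)x_{j-1}+\frac{y_k}{C_k}\le x_j.$$

**Trees.** We build a switch instance with one seed, ordinary messages $1,\dots,h$, and $h$ decoy messages.

A *tree of depth $k$ and scale $d$* has a node of weight $d\rho^{|A|-1}$ for each nonempty $A\subseteq[k]$. The parent of $A$ is $A\setminus\{\max A\}$, where the empty set stands for the seed. The edge into $A$ has label $\max A$. The tree has total weight $dC_k$, and the sequence $1,\dots,t$ recruits weight $dC_{\min\{t,k\}}$ from it.

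Cut $[0,y_h]$ at all the points $b_k$ and $\hat x_j$. For each piece $P\subseteq I_k$ of positive length $|P|$, create a tree of depth $k$ and scale $|P|/C_k$. This tree weighs $|P|$. The scales of the trees to the right of a cut point $u$ sum to $\psi(u)$.

**Decoys.** Decoy $j$ labels an edge from the seed to every node of every tree whose piece lies in $[\hat x_{j-1},\hat x_j]$. It also labels an edge from the seed to a private node of weight $\zeta(h+1-j)$, where $\zeta>0$ is small.

Each tree node has at most one child per label, whose weight is $\rho$ times its own. Give the seed weight larger than $1/\rho$ times the total non-seed weight. The first step in the proof of Lemma A.1 then shows that the amplification is at most $\rho$.

**Lower bound on the optimum.** By (6), the sequence $1,\dots,h$ has $O_t=y_t$. Its value is at least $1$.

**Upper bound on greedy.** Suppose greedy has sent decoys $1,\dots,j-1$. The trees to the left of $\hat x_{j-1}$ are then fully active, and all other trees are untouched. The available gains are as follows.

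- An ordinary message gains at most $\psi(\hat x_{j-1})$.
- A used decoy, or the empty message, gains nothing.
- Decoy $i\ge j$ gains $\psi(\hat x_{i-1})+\zeta(h+1-i)$.

So decoy $j$ is the unique best message. By induction,

$$O_t(\pi_{\rm greedy})\le\hat x_t+\zeta h^2\le x_t+\zeta h^2.$$

Taking $\zeta=\varepsilon/(2h^2)$ gives a ratio of at most $\alpha^*+\varepsilon/2$.

**Multiplicative boosting.** Replace $\rho$ in the tree weights by a slightly smaller $\rho_0$, and apply Lemma A.1 with a small $\delta>0$. The finitely many strict preferences along the greedy trajectory persist. The values of both policies above converge to their original values as $\rho_0\to\rho$ and $\delta\to0$. The ratio is therefore at most $\alpha^*+\varepsilon$ for suitable $\rho_0$ and $\delta$. ∎
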